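# Exponentially precise reasoning about real attributes via support queries in the sum-of-squares probability logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum-of-squares probability logic can be asked about a bound $f\le t$ in two ways: whether it may hold in expectation, and whether it may hold on the whole support. Given only support constraints, these questions have the same answer. The first is the Lasserre hierarchy, which can require degree polynomial in $1/\varepsilon$ to locate the threshold to within $\varepsilon$. In this work we show that the second requires only degree $O(\log 1/\varepsilon)$, for every system on bounded attributes, and that this is optimal. The main step removes products of constraints from any Positivstellensatz refutation, at a cost in degree that is logarithmic in its norm. We also show that for a fixed number of attributes, every inconsistent system has a refutation of polynomial degree and bit length. Thus, support queries give complete polynomial-time reasoning from partial examples that each hide a bounded number of real attributes.

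## Introduction

Much of our knowledge concerns quantities. A dose, a voltage, or a concentration is constrained by physical laws, is measured to some number of digits, and is often missing from the record. Whether an observation is compatible with the laws may depend on the last of those digits. A logic for such knowledge should therefore be judged in part by the cost of each additional digit.

Juba (2018) proposed bounded-degree sum-of-squares as a probability logic for Boolean and bounded real attributes, and combined it with learning from partial examples. The logic has two kinds of constraints. *Support constraints* hold with probability one, and a proof may multiply them by squares. *Moment constraints* hold in expectation, and a proof may multiply them only by nonnegative constants. For real attributes, completeness rests on the theorem of Putinar (1993), whose effective versions give degree polynomial in the inverse margin $1/\varepsilon$. This is exponential in the number of digits.

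In this work we ask whether it matters which kind of constraint expresses the query. Suppose our knowledge confines the support to a set $X$. The hypotheses "$\mathbb E[f]\le t$" and "$f\le t$ on the support" are both inconsistent exactly when $t<\min_X f$, so a binary search for this threshold could use either. We find that the choice makes an exponential difference.

First, *we show that degree-$d$ support queries locate the threshold to within $2^{-\Omega(d)}$, with no assumption on $f$, its minimizers, or the regularity of the constraints, and that this rate is optimal.* Second, *we show that for a fixed number of attributes, refutations have degree and bit length polynomial in all of the other parameters at once.* The second result lets us handle moment constraints and partial examples at polynomial cost per digit, provided each example hides boundedly many attributes.

### Relationship to Other Work

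Refuting $\mathbb E[f]\le t$ amounts to deriving $f-t\ge0$, so expectation queries compute the hierarchy of Lasserre (2001). Nie and Schweighofer (2007) bounded the degree exponentially in a power of $1/\varepsilon$, and Baldi and Mourrain (2023) bounded it polynomially. For recent sharpenings, see Heijmans-Kuryatnikova et al. (2026), Blomenhofer et al. (2026), and Zhao and Gan (2026).

A polynomial dependence is unavoidable for these queries (Stengle 1996). In particular, Baldi and Slot (2024, Theorem 4) show that deriving $(1-x^2)(1-y^2)+\varepsilon\ge0$ from $1-x^2\ge0$ and $1-y^2\ge0$ requires degree $\Omega(\varepsilon^{-1/8})$. Finite or exponential convergence is known under nondegeneracy conditions at the minimizers (Nie 2014; Bach and Rudi 2023). We need no such conditions.

The system of Grigoriev and Vorobjov (2001), following Krivine (1964) and Stengle (1974), also allows *products* of constraints. It has degree bounds that do not depend on the margin (Lombardi et al. 2020), but its semidefinite programs have a block for every subset of the constraints. Juba's logic and its relational extension (Ge et al. 2025) use no products. We show that the price of this restriction is logarithmic in the margin.

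We borrow several ideas. The source of the speedup is Newman's (1964) rational approximation of $|x|$. Beigel et al. (1995) cleared its denominators to combine threshold functions, and we do likewise inside a refutation. Sherstov (2013) proved a corresponding lower bound for threshold degree. Our lower bound uses the sign pattern of a classical semiordering that is not an ordering (see Prestel and Delzell 2001), weighted by log-normal moments. In the last part, reducing many constraints to one polynomial that is positive on a box follows the outline of Nie and Schweighofer, and distinguishing roots by derivatives is a quantitative, complex form of Thom encoding (Coste and Roy 1988).

Deciding feasibility in fixed dimension has long been possible in polynomial time (see Basu et al. 2006). Our contribution there is that this logic does it, with proofs of polynomial length.

## The Sum-of-Squares Logic Over Real Attributes

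We first fix notation and then record two elementary tools. Logarithms are to base 2.

### Queries and Refutations

We scale the attributes $x_1,\dots,x_n$ to lie in $[-1,1]$. The norm $\|p\|$ of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative, and it bounds $|p|$ on $[-1,1]^n$.

**Definition 1.** A *system* is a list of support constraints $g_1\ge0,\dots,g_r\ge0$ of degree at most $\kappa$, which includes the *box constraints* $1-x_i^2\ge0$. Each constraint is scaled so that $\|g_j\|\le1$. The system has *margin* $\varepsilon\in(0,1/2]$ if at every $x\in[-1,1]^n$ some $g_j(x)\le-\varepsilon$. A *derivation* of $p$ is an identity
$$p=\sigma_0+\sum_{j=1}^r\sigma_jg_j$$
in which the $\sigma_j$ are sums of squares. Its *degree* is the largest degree of a term. A *refutation* is a derivation of $-1$.

By compactness, every unsatisfiable system has some margin. An equation may be written as two inequalities. Derivations may be added, and may be multiplied by sums of squares.

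A *support query* for $f\le t$ adds the constraint $t-f\ge0$ to the system and asks for a refutation. An *expectation query* is the same, except that the multiplier of $t-f$ must be constant. At a given degree, either query is a single semidefinite program.

### Two Elementary Tools

The first tool is standard.

**Lemma 2.** *The polynomials $\|p\|\pm p$ have derivations of degree at most $2\deg p$ from the box constraints. If $p$ is multilinear, then every polynomial that is squared is multilinear, and those that multiply $1-x_i^2$ do not involve $x_i$.*

*Proof.* For a monomial $u=x_{i_1}\cdots x_{i_k}$,
$$1\pm u=\tfrac12(1\pm u)^2+\tfrac12\sum_{l=1}^k(x_{i_1}\cdots x_{i_{l-1}})^2(1-x_{i_l}^2).$$
Sum these identities, weighted by the absolute values of the coefficients of $p$. ∎

It follows that *if a univariate polynomial $\varphi$ is nonnegative on $[0,1]$, then $\varphi(g_j)$ has a derivation of degree $O(\kappa(1+\deg\varphi))$.* Indeed, the Markov–Lukács theorem gives $\varphi(t)=s_0(t)+t(1-t)s_1(t)$ for sums of squares $s_0,s_1$ of degree at most $\deg\varphi+1$. We have $t(1-t)=(1-t)^2t+t^2(1-t)$, and Lemma 2 derives $1-g_j$.

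The second tool is a form of Newman's construction. For integers $K,T\ge1$, define $A$, $P$, and $Q$ by
$$A(s)=\prod_{i=0}^K(2^{-i}+s)^T=P(s^2)+sQ(s^2).$$

**Lemma 3.** *$P$ and $Q$ have nonnegative coefficients and positive constant terms. For $2^{-K}\le s\le2$, we have $|A(-s)|\le3^{-T}A(s)$.*

*Proof.* The first claim holds because all coefficients of $A$ are positive. For the second, every ratio $|2^{-i}-s|/(2^{-i}+s)$ is at most 1, and a ratio with $2^{-i}\le s\le2^{1-i}$ is at most $1/3$. ∎

## The Precision of Support Queries

A derivation of $f-t$ must produce that exact polynomial. A refutation is more flexible, since it suffices to derive $-W$ for any provably positive $W$. We may therefore argue with rational functions and clear denominators at the end. We use this freedom to replace each constraint by the square of an approximate square root.

### Eliminating Products of Constraints

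**Theorem 4.** *Suppose that a system satisfies an identity*
$$\sum_{S\subseteq[r]}\sigma_S\prod_{j\in S}g_j=-1,\tag{1}$$
*where the $\sigma_S$ are sums of squares, every term has degree at most $D$, and $\sum_S\|\sigma_S\|\le N$. Then it has a refutation of degree*
$$2D+O\big(\kappa\, r\log(2r)\log(2rN)\big).$$
*The implied constant is absolute.*

*Proof.* We first move the constraints away from zero. Choose $K=O(\log 2rN)$ so that $\delta=4^{-K}\le1/(4rN)$, and put $u_j=g_j+\delta$. Replacing each $g_j$ by $u_j$ changes a product of constraints by at most $(1+\delta)^r-1\le2r\delta$ in norm. Hence
$$\sum_S\sigma_S\prod_{j\in S}u_j=-1+E,\qquad \|E\|\le\tfrac12,\quad\deg E\le D.\tag{2}$$

Let $\eta=1/(2r)$, and choose $T=O(\log2r)$ with $9\cdot3^{-T}\le\eta$. With $P,Q$ as in Lemma 3, put
$$a(u)=P(u)^2,\qquad e(u)=uQ(u)^2-P(u)^2,\qquad w(u)=P(u)^2Q(u)^2.$$
For $u=s^2\in[\delta,2]$ with $s>0$, we have $e(u)=-A(s)A(-s)$ and $P(u)=(A(s)+A(-s))/2\ge A(s)/3$. So $|e(u)|\le\eta\,a(u)$ on this interval. Also $w(u)\ge c$ there, where $c=w(0)>0$. Write $a_j,e_j,w_j$ for these polynomials evaluated at $u_j$. By the remark after Lemma 2, we can derive
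$$a_j^2-e_j^2/\eta^2\qquad\text{and}\qquad w_j-c\tag{3}$$
in degree $O(\kappa KT)$.

Now fix $S$, and take new variables $t_j$ for $j\in S$. The multilinear polynomial $\prod_{j\in S}(1+\eta t_j)$ differs from 1 by at most $(1+\eta)^r-1<1$ in norm. Lemma 2 therefore derives it from the constraints $1-t_j^2\ge0$.

In that derivation, substitute $t_j=e_j/(\eta a_j)$ and multiply by $\prod_{j\in S}a_j^2$. By the multilinearity in Lemma 2, each square becomes the square of a polynomial. Each term containing $1-t_j^2$ becomes the square of a polynomial times the first expression in (3). The polynomial being derived becomes
$$\prod_{j\in S}a_j(a_j+e_j)=\prod_{j\in S}w_ju_j.$$
Every $w_j$ is a square. So for $W=\prod_{j=1}^rw_j$, which does not depend on $S$, we can derive $W\prod_{j\in S}u_j$ in degree $O(\kappa rKT)$.

Multiplying by $\sigma_S$ and summing, we derive $W(-1+E)$ by (2). Lemma 2 derives $W(\frac12-E)$, so we obtain $-W/2$. Finally,
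$$W-c^r=\sum_{j=1}^rc^{j-1}(w_j-c)\prod_{i>j}w_i\tag{4}$$
is derivable by (3). This yields $-c^r$, and we rescale. ∎

### Logarithmic Degree Is Sufficient

We will need three standard facts (Bochnak et al. 1998, Theorem 2.7.2 and Corollaries 4.4.3 and 2.6.7).

- *Finiteness.* A closed semialgebraic set is a finite union of sets of the form $\{f_1\ge0,\dots,f_l\ge0\}$.
- *Positivstellensatz.* If $p$ vanishes on $\{f_1\ge0,\dots,f_l\ge0\}$, then $-p^{2k}=\sum_{I\subseteq[l]}\sigma_I\prod_{i\in I}f_i$ for some $k$ and some sums of squares $\sigma_I$.
- *Łojasiewicz inequality.* If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $v$ does, then $|u|^L\le C|v|$ for some $L\ge1$ and $C$.

**Theorem 5.** *For all $n,r,\kappa$ there is a constant $C$ such that every system with these parameters and margin $\varepsilon$ has a refutation of degree at most $C\log(1/\varepsilon)$.*

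*Proof.* We treat $\varepsilon$, and the vector $c$ of coefficients of the constraints other than the box constraints, as additional variables. Let $Z$ be the set of $(c,\varepsilon)$ such that all $\|g_j\|\le1$, $0\le\varepsilon\le1$, and $\min_jg_j(x)\le-\varepsilon$ for all $x\in[-1,1]^n$. This set is compact, and it is semialgebraic by quantifier elimination. It is thus a finite union of pieces $\{f_1\ge0,\dots,f_l\ge0\}$.

Fix a piece. In the variables $(c,\varepsilon,x)$, the inequalities $f_i\ge0$ and $g_j\ge0$ together force $\varepsilon=0$. So there is an identity
$$-\varepsilon^{2k}=\sum_{I,S}\sigma_{I,S}(c,\varepsilon,x)\prod_{i\in I}f_i\prod_{j\in S}g_j.$$
Substitute any point $(c,\varepsilon)$ of the piece with $\varepsilon>0$, and divide by $\varepsilon^{2k}$. The $f_i$ become nonnegative numbers, so we obtain an identity of the form (1). Its degree is bounded independently of the point, and by compactness we may take $N=O(\varepsilon^{-2k})$. Apply Theorem 4, and take the largest constant over the pieces. ∎

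**Corollary 6.** *Fix a satisfiable system and a polynomial $f$, and let $f^*$ be the minimum of $f$ over the solutions. Let $s_d$ be the supremum of those $t$ for which the support query $f\le t$ is refuted in degree $d$. There is a $c>0$ such that for all large $d$,*
$$0\le f^*-s_d\le2^{-cd}.$$

*Proof.* The first inequality is soundness. For the second, let $v=\max(0,-g_1,\dots,-g_r)$. On the box, the Łojasiewicz inequality gives $\max(0,f^*-f)^L\le Cv$. Take $t=f^*-\theta$ with $0<\theta\le1/2$. At each point, either $t-f\le-\theta/2$ or $v\ge(\theta/2)^L/C$. After we scale the query by a constant, the enlarged system has margin $\Omega(\theta^L)$. By Theorem 5 it is refuted in degree $O(\log1/\theta)$. ∎

On the example of Baldi and Slot, then, $b$ bits of the threshold cost degree $2^{\Omega(b)}$ with expectation queries and degree $O(b)$ with support queries.

### Logarithmic Degree Is Necessary

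The lower bound already holds for the statement that a product of two nonnegative numbers is nonnegative. We include the bounds on multilinear monomials that Juba's logic supplies for attributes with range $[-1,1]$.

**Theorem 7.** *If $0<\varepsilon\le2^{-16d-3}$, then there is no degree-$d$ refutation of*
$$x\ge0,\qquad y\ge0,\qquad -\varepsilon-xy\ge0,$$
*together with the nonnegativity of $1-x^2$, $1-y^2$, $1\pm x$, $1\pm y$, and $1\pm xy$.*

If $x,y\in[-\varepsilon/2,1]$, then $xy\ge-\varepsilon/2$. So after scaling, this system has margin $\varepsilon/4$. Thus Theorem 5 and Corollary 6 are tight up to their constants.

*Proof.* We construct a pseudo-expectation. For $\alpha\in\mathbb N^2$, write $\mathbf x^\alpha=x^{\alpha_1}y^{\alpha_2}$, and define a linear functional $L$ by
$$L(\mathbf x^\alpha)=(-1)^{\alpha_1\alpha_2}\mu(\alpha),\qquad \mu(\alpha)=16^{\alpha_1^2+\alpha_2^2-(2d+1)(\alpha_1+\alpha_2)}.$$
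Then $L(1)=1$. For $q=\sum_\alpha q_\alpha\mathbf x^\alpha$, put $S_\gamma=\sum_\alpha q_\alpha^2\mu(2\alpha+\gamma)$. The diagonal terms of $L(\mathbf x^\gamma q^2)$ sum to $(-1)^{\gamma_1\gamma_2}S_\gamma$. For the other terms, we have
$$\mu(\alpha+\beta+\gamma)=16^{-|\alpha-\beta|^2}\sqrt{\mu(2\alpha+\gamma)\,\mu(2\beta+\gamma)},$$
where $|\cdot|$ is Euclidean length. The sum of $16^{-|\nu|^2}$ over nonzero $\nu\in\mathbb Z^2$ is at most $(17/15)^2-1<1/2$. By the arithmetic-geometric mean inequality, therefore,
$$\tfrac12S_\gamma\le(-1)^{\gamma_1\gamma_2}L(\mathbf x^\gamma q^2)\le\tfrac32S_\gamma.\tag{5}$$

Increasing $\alpha_i$ by one multiplies $\mu(\alpha)$ by $16^{2\alpha_i-2d}$. As long as the degree stays at most $d$, this factor lies between $16^{-2d}$ and $1/256$.

Call a polynomial $h$ *mild* if $h(0,0)=1$ and $\|h-1\|\le3$. Suppose $h$ is mild and $\deg(\mathbf x^\gamma hq^2)\le d$. By (5), the nonconstant terms of $h$ contribute at most $3\cdot\frac32\cdot\frac1{256}S_\gamma$ in absolute value to $L(\mathbf x^\gamma hq^2)$. Hence
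$$\tfrac14S_\gamma\le(-1)^{\gamma_1\gamma_2}L(\mathbf x^\gamma hq^2)\le2S_\gamma.$$
Within degree $d$, then, $L$ is nonnegative on $hq^2$, $xhq^2$, and $yhq^2$. Moreover,
$$L\big((-\varepsilon-xy)hq^2\big)\ge\tfrac14S_{(1,1)}-2\varepsilon S_{(0,0)}\ge\big(2^{-16d-2}-2\varepsilon\big)S_{(0,0)}\ge0.$$
The constant 1 and all of the remaining constraints are mild. So $L$ is nonnegative on every term of a degree-$d$ derivation, whereas $L(-1)=-1$. ∎

The same functional shows that the dependence on $N$ in Theorem 4 is needed even for Boolean attributes.

**Corollary 8.** *Let $m\ge12$ be divisible by 4. For $\{0,1\}$-valued attributes $a_1,\dots,a_m,b_1,\dots,b_m$, put $X=\sum_ia_i-m/2$ and $Y=\sum_ib_i-m/2$. The constraints*
$$X\ge0,\qquad Y\ge0,\qquad-2^{-20m}-XY\ge0$$
*satisfy an identity of the form (1) of degree 2. Every refutation without products, from these constraints and the Boolean axioms, has degree greater than $m/2$ and has $2^{\Omega(m)}$ monomials.*

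*Proof.* With products, add $XY$ to the third constraint and rescale.

For the lower bound, let $\ell=m/4$. Define a linear functional $\Psi_x$ on polynomials in $a$, modulo the Boolean axioms, by
$$\Psi_x\Big(\prod_{i\in I}a_i\Big)=\prod_{j=0}^{|I|-1}\frac{m/2+x-j}{m-j}.$$
Grigoriev (2001) showed that $\Psi_x(Xp)=x\Psi_x(p)$ when $\deg p<m$, and that $\Psi_x(q^2)\ge0$ when $\deg q\le\ell$ and $\ell-1<m/2+x<m-\ell+1$. So its moment matrix $H(x)$, indexed by monomials of degree at most $\ell$, is positive semidefinite on $[-1,1]$. The entries have degree at most $2\ell$ in $x$. The matrix Markov–Lukács theorem (Dette and Studden 2002) then gives $H=U^\top U+(1-x^2)V^\top V$, for polynomial matrices $U,V$ of degree at most $\ell$ and $\ell-1$.

Let $\Psi$ apply $\Psi_x$ to $a$ and $\Psi_y$ to $b$. If $\deg q\le\ell$, then $\Psi(q^2)$ is a value of the quadratic form $H(x)\otimes H(y)$. It is thus a sum of terms $hp^2$ of degree at most $4\ell$, where $h$ is one of the mild polynomials $1$, $1-x^2$, $1-y^2$, and $(1-x^2)(1-y^2)$.

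Applying $\Psi$ to a refutation of degree $2\ell$ would write $-1$ as a sum of such terms multiplied by $1$, $x$, $y$, or $-2^{-20m}-xy$. The functional $L$ with $d=m+2$ is nonnegative on all of these, since $20m\ge16(m+2)+3$. This is a contradiction.

Finally, Atserias and Hakoniemi (2019) show that a refutation with $s$ monomials of constant-degree constraints on $2m$ Boolean variables yields one of degree $O(\sqrt{m\log s})$. ∎

**Weaknesses.** The constant in Theorem 5 is not explicit, and its proof does not control how it grows with $r$ and $\kappa$. The argument also does not apply directly to moment constraints, since we cannot multiply those by $W$. We address both points next, at the price of a polynomial dependence on $\log(1/\varepsilon)$.

## Complete Reasoning From Partial Examples

Substituting a partial example into a system leaves a system on the hidden attributes. There may be few of these even when the knowledge base is large. We therefore seek refutations of polynomial length for each fixed $n$, and so we must now account for coefficients as well as degrees.

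**Definition 9.** A polynomial has *height* at most $B$ if its degree is at most $B$ and its norm is at most $2^B$. It is *$B$-positive* if it is also at least $2^{-B}$ on $[-2,2]^n$. The *weight* of a sum of squares, or of a derivation, is $\sum\|q\|^2$ over the squares $q^2$ that appear in it. Its *cost* is at most $B$ if its degree is at most $B$ and its weight is at most $2^B$.

Weight is additive under sums, and submultiplicative under multiplication by a sum of squares. The derivation in Lemma 2 has weight $O(\|p\|(1+\deg p))$.

### Eliminating One Attribute

A positive univariate polynomial has a positive semidefinite Gram matrix. We will approximate such a matrix by a rational function of the coefficients that has small height. The difficulty is to pair each root with its conjugate, since the coefficients see the roots only symmetrically. We do this by summing over all pairings, with weights that suppress the wrong ones. The weights come from the following observation.

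**Lemma 10.** *Let $f$ be monic of degree $2k$, let $f(z)=0$, and let $|z'-z|\ge\xi$, where $z,z'\in\mathbb C$ and $0<\xi\le1$. Then for some $j<2k$,*
$$|f^{(j)}(z')-f^{(j)}(z)|\ge\tfrac15\max\{|f^{(j)}(z)|,\ \xi^{2k}\}.$$

*Proof.* Put $h=z'-z$, and choose $i$ to maximize $|f^{(i)}(z)|(4|h|)^i$. Since $f(z)=0$, we have $i\ge1$. Let $j=i-1$ and $D=|f^{(i)}(z)h|$. By maximality, $|f^{(j+l)}(z)h^l|\le4^{1-l}D$ for all $l\ge0$. Taylor's formula gives
$$|f^{(j)}(z')-f^{(j)}(z)|\ge D\Big(1-\sum_{l\ge2}\frac{4^{1-l}}{l!}\Big)\ge\tfrac45D.$$
The case $l=0$ gives $|f^{(j)}(z)|\le4D$. Comparing $i$ with the index $2k$ gives $D\ge|h|^{2k-i+1}\ge\xi^{2k}$. ∎

**Lemma 11.** *Let $b\ge2$ and $1\le k\le b$. Write $f(y)=y^{2k}+\sum_{i<2k}a_iy^i$ and $v(y)=(y^k,\dots,y,1)^\top$. There are a real polynomial $W(a)$ and a symmetric matrix $M(a)$ of real polynomials, all of height $b^{O(1)}$, such that $v^\top Mv=Wf$ identically. At every real $a$ with all $|a_i|\le2^b$ and with $f\ge1$ on $\mathbb R$, they satisfy*
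$$W\ge\tfrac12,\qquad M\succeq-\tfrac12WI.$$

*Proof.* Set
$$R=2^{b+1},\quad H=(2R)^{2k},\quad J=(2k)!,\quad \xi=\frac1{8kJH},\quad\theta=\Big(1-\frac1{101\cdot145}\Big)^{1/2}.$$
Choose integers $S,T=b^{O(1)}$ with $2^S\ge10\xi^{-2k}$ and $\theta^T\le1/(16JH)$. Define
$$\Gamma(z,z')=\prod_{j=0}^{2k-1}\prod_{s=-S}^S\big(1+4^sf^{(j)}(z)f^{(j)}(z')\big)^T.$$

Let $z_1,\dots,z_{2k}$ be the roots of $f$. For each perfect matching $\pi$ of $[2k]$, put $w_\pi=\prod_{\{i,j\}\in\pi}\Gamma(z_i,z_j)$, and define a symmetric matrix $M_\pi$ by
$$v(y)^\top M_\pi v(y')=\prod_{\{i,j\}\in\pi}\Big(yy'-\frac{(z_i+z_j)(y+y')}2+z_iz_j\Big).\tag{6}$$
At $y'=y$ this product is $f(y)$. So $W=\sum_\pi w_\pi$ and $M=\sum_\pi w_\pi M_\pi$ satisfy the identity. There are at most $J$ matchings.

As polynomials in the roots, $W$ and the entries of $M$ are symmetric, have real coefficients, and have degree $b^{O(1)}$. They are therefore real polynomials in $a$ of degree $b^{O(1)}$. For complex $a$ with all $|a_i|\le1$, the roots have modulus at most 2, so these polynomials have modulus at most $2^{b^{O(1)}}$. Cauchy's estimate gives the same bound for each of their $2^{b^{O(1)}}$ coefficients. This proves the claim about height.

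Now fix a real $a$ as in the statement. Every root $z$ has $|z|\le R$. Also $|\operatorname{Im}z|\ge1/H$, because $1\le f(\operatorname{Re}z)\le|\operatorname{Im}z|(2R)^{2k-1}$. Let $\zeta_1,\dots,\zeta_k$ be the roots in the upper half-plane, with multiplicity, and let $Z=\prod_i\Gamma(\zeta_i,\bar\zeta_i)\ge1$. The identity
$$|1+\alpha\bar\beta|^2=(1+|\alpha|^2)(1+|\beta|^2)-|\alpha-\beta|^2\tag{7}$$
shows that $|\Gamma(z,z')|\le\sqrt{\Gamma(z,\bar z)\Gamma(z',\bar z')}$. Thus $|w_\pi|\le Z$ for every $\pi$.

Call $\pi$ *close* if $|z_i-\bar z_j|<\xi$ for each of its pairs. If $\pi$ is not close, apply Lemma 10 to $z_i$ and $\bar z_j$ for an offending pair. The two derivative values it provides differ by at least $\xi^{2k}/5$ and by at most $2JH$. After multiplication by some $2^s$ with $|s|\le S$, they become numbers $\alpha,\beta$ with $1\le|\alpha-\beta|<2$, $|\alpha|\le10$, and $|\beta|\le12$. Using (7) on the corresponding factor of $\Gamma(z_i,z_j)$, we find that
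$$|w_\pi|\le\theta^TZ\qquad\text{if $\pi$ is not close.}$$

We must still rule out cancellation in $W$. Consider the matchings in which every pair joins the two half-planes. These include all close matchings, since $\xi<2/H$. Their total weight is the permanent of the matrix $(\Gamma(\zeta_i,\bar\zeta_j))_{i,j}$, which is Hermitian positive semidefinite by the Schur product theorem. The permanent of such a matrix is at least the product of its diagonal entries (Marcus 1963). Hence
$$W\ge Z-J\theta^TZ\ge Z/2\ge\tfrac12.$$

Finally, let $M_*$ be the matrix (6) for the matching that pairs each $\zeta_i$ with $\bar\zeta_i$. Its factors are $(y-\operatorname{Re}\zeta_i)(y'-\operatorname{Re}\zeta_i)+(\operatorname{Im}\zeta_i)^2$. Their product is a sum of terms $q(y)q(y')$ with $q$ real, so $M_*\succeq0$.

Measure matrices by the sum of the absolute values of their entries, which bounds the operator norm. Each factor in (6) has norm at most $(1+R)^2$, and moving one root by $\xi$ changes it by at most $\xi(1+R)$. So $\|M_\pi\|\le H$ always, and $\|M_\pi-M_*\|\le k\xi H$ for close $\pi$. Therefore
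$$\|M-WM_*\|\le JZ\max\{k\xi H,\ 2H\theta^T\}\le Z/8\le W/2,$$
which gives $M\succeq-\frac12WI$. ∎

We can now eliminate the attributes one at a time.

**Lemma 12.** *There is an absolute constant $C$ with the following property. If $B\ge2$ is an integer and $F$ is a $B$-positive polynomial in $n$ variables, then there is a sum of squares $\sigma$ such that $\sigma F-1$ is derivable from the box constraints. Both $\sigma$ and the derivation have cost at most $B^{C^n}$.*

*Proof.* For $n=0$, take $\sigma=1/F$. Otherwise write the variables as $(x,y)$, where $y$ is the last. Let $k=100B$ and $\Lambda=2^B(k+4)(7/2)^k$, and put
$$f=\Lambda F+\Big[2y^{2k-2}(y^2-1)-\sum_{i=0}^ky^{2i}\Big].$$
This is monic of degree $2k$ in $y$. We claim that $f\ge1$ for all $x\in[-2,2]^{n-1}$ and all real $y$.

If $y^2\le7/2$, then $\Lambda F\ge(k+4)(7/2)^k$, while the bracket is at least $-2-(k+1)(7/2)^k$. If $y^2\ge7/2$, the bracket is at least $(\frac{10}7-\frac75)y^{2k}=y^{2k}/35$. In this case $\Lambda F>0$ when $|y|\le2$, and when $|y|\ge2$ we have
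$$\Lambda|F|\le\Lambda2^B|y|^B\le8^B(k+4)(7/8)^ky^{2k}\le y^{2k}/70.$$
The claim follows.

Apply Lemma 11 with $b=O(B)$, substituting the coefficients of $f$, which are polynomials in $x$. The matrix $\widetilde M=W(M+WI)$ has entries of height $B^{O(1)}$. It satisfies $\widetilde M\succeq I/8$ on $[-2,2]^{n-1}$, and
$$v^\top\widetilde Mv=W^2\big(\Lambda F-2y^{2k-2}(1-y^2)\big).$$
Let $\Delta_0=1,\Delta_1,\dots,\Delta_{k+1}$ be its leading principal minors, so that $\Delta_i\ge8^{-i}$ on that cube. Jacobi's formula for completing the square gives
$$v^\top\widetilde Mv=\sum_{i=1}^{k+1}\frac{\ell_i^2}{\Delta_{i-1}\Delta_i}.$$
Here each $\ell_i$ is a linear form in $v$ whose coefficients are minors of $\widetilde M$. Since the last entry of $v$ is 1, we have $\ell_{k+1}=\Delta_{k+1}$. Multiplying by $\Delta^2$, where $\Delta=\prod_i\Delta_i$, we obtain
$$\Lambda(\Delta W)^2F=\sum_{i=1}^ke_i\ell_i^2+e_{k+1}+2(\Delta Wy^{k-1})^2(1-y^2).\tag{8}$$
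Each $e_i(x)$ is a product of $O(k)$ leading principal minors, and so is $B^{O(1)}$-positive.

By induction, there are sums of squares $\sigma_i$ for which $\sigma_ie_i-1$ is derivable. Adding $\sigma_i(\|e_i\|-e_i)$, we derive $\|e_i\|\sigma_i-1$. Put $\tau=\prod_{i\le k}\|e_i\|\sigma_i$. Telescoping as in (4), we derive $\tau-1$.

Multiply (8) by $\tau\sigma_{k+1}$. For $i\le k$, the $i$th term becomes a sum of squares times $\sigma_ie_i$, which is derivable. The last term is a sum of squares times a box constraint. The remaining term is
$$\tau\sigma_{k+1}e_{k+1}=\tau(\sigma_{k+1}e_{k+1}-1)+(\tau-1)+1.$$
So $\sigma=\Lambda(\Delta W)^2\tau\sigma_{k+1}$ is as required.

The inductive calls have cost at most $B'=(B^{c_1})^{C^{n-1}}$ for an absolute constant $c_1$. We then formed a sum of $O(k)$ products, each with $O(k)$ factors of cost $O(B')$. The total cost is at most $(B')^{c_2}$ for an absolute constant $c_2$, and we take $C=c_1c_2$. ∎

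### Deciding Queries in Polynomial Time

**Theorem 13.** *Every system with margin $\varepsilon$ has a refutation of cost at most $\big(r\kappa\log(1/\varepsilon)\big)^{2^{O(n)}}$.*

*Proof.* We will find a $B$-positive polynomial $F$, with $B=(r\kappa\log(1/\varepsilon))^{O(1)}$, such that $-F$ has a derivation of cost at most $B$. Lemma 12 then gives the refutation $(\sigma F-1)+\sigma\cdot(-F)=-1$.

We first extend the margin to $[-2,2]^n$. On this cube each $g_j$ is $\kappa2^{\kappa-1}$-Lipschitz in the maximum norm. So a point within distance $\varepsilon/(\kappa2^\kappa)$ of $[-1,1]^n$ has some $g_j\le-\varepsilon/2$. Any other point violates a box constraint $(1-x_i^2)/2\ge0$ by at least $\varepsilon/(\kappa2^\kappa)$. Thus the polynomials $h_j=2^{-\kappa}g_j$ take values in $[-1,1]$ on the cube, and at each point some $h_j\le-2^{-K}$, where $K=O(\kappa+\log(1/\varepsilon))$.

Use Lemma 3 with this $K$ and $T=2$, and put
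$$\psi(t)=\frac{tQ(t^2)}{P(t^2)}=\frac{A(t)-A(-t)}{A(t)+A(-t)}.$$
Since $A$ is a square, $|\psi|\le1$ everywhere. On $[-1,-2^{-K}]$ we have $\psi\le-4/5$. For $l=\lceil\log2r\rceil$, the function $\varphi=\psi(1-\psi)^{2l}$ is therefore at most 1 everywhere, and at most $-r$ on that interval. Hence $\sum_j\varphi(h_j)\le-1$ on the cube.

We have $\varphi(t)=tU(t)/V(t)$, where
$$U(t)=Q(t^2)A(-t)^{2l},\qquad V(t)=P(t^2)^{2l+1}.$$
Both are sums of squares, and $V\ge2^{-K(K+1)(2l+1)}$. Define $F$ by
$$-F=\sum_{j=1}^rh_jU(h_j)\prod_{i\ne j}V(h_i).$$
The right side is a derivation of polynomial cost, and $F\ge\prod_iV(h_i)$ on the cube. So $F$ has the required properties. ∎

For the algorithmic statements, inputs are rational, with coefficients in binary and exponents in unary.

**Corollary 14.** *For fixed $n$, every unsatisfiable system has a refutation whose Gram matrices are rational and of polynomial total bit length. Semidefinite programming finds such a refutation, or correctly reports satisfiability, in polynomial time.*

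*Proof.* Suppose the system is unsatisfiable. The set of $t$ for which some point of the box satisfies all $g_j\ge-t$ is a ray $[\varepsilon^*,\infty)$ with $\varepsilon^*>0$. For fixed $n$, quantifier elimination describes this set using integer polynomials whose coefficients have polynomial bit length (Basu et al. 2006, Theorem 14.16). Its endpoint is a nonzero root of one of them, so $\log(1/\varepsilon^*)$ is polynomially bounded.

Theorem 13 now gives a refutation of cost at most $B$, a fixed polynomial in the input length. Its Gram matrices have dimension at most $(B+1)^n$ and total trace at most $2^B$.

On any input, we minimize $\|1+\sigma_0+\sum_j\sigma_jg_j\|$ over the positive semidefinite Gram matrices with these bounds. The ellipsoid method finds a rational feasible point within $1/4$ of the optimum in polynomial time (Grötschel et al. 1988). If the system is satisfiable, evaluation at a solution shows that the value is at least 1. Otherwise the optimum is 0, so we have derived $-1+E$ with $\|E\|\le1/4$. Adding $\frac12-E$ by Lemma 2 and doubling gives an exact refutation. ∎

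Finally, we return to moment constraints $\mathbb E[p_\ell]\ge0$ and partial examples $\rho^{(1)},\dots,\rho^{(m)}$. Let $X_i$ be the set of completions of $\rho^{(i)}$ that satisfy the support constraints. If all $X_i$ are nonempty, put
$$v^*=\max_{D_1,\dots,D_m}\ \min_\ell\ \frac1m\sum_{i=1}^m\mathbb E_{D_i}[p_\ell],$$
where $D_i$ ranges over distributions on $X_i$. Then $v^*\ge0$ exactly when some randomized completion of the sample meets all of the constraints. An allowance for sampling error may be placed in the constant terms of the $p_\ell$. Juba's program relaxes such a completion problem by replacing each $D_i$ with a pseudo-expectation.

**Theorem 15.** *Suppose each partial example hides at most a fixed number of attributes. In time polynomial in the input length and $b$, we can either refute the support constraints on some example, or compute an upper bound on $v^*$ that is within $2^{-b}$ of it. The bound is certified by one refuted support query per example.*

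*Proof.* Corollary 14 refutes any example with $X_i=\emptyset$. Otherwise, the achievable vectors of averaged expectations form a compact convex set. By the minimax theorem, $v^*$ is the minimum over probability vectors $\lambda$ of
$$\Phi(\lambda)=\frac1m\sum_{i=1}^m\max_{x\in X_i}\sum_\ell\lambda_\ell p_\ell(x).$$
Binary search with the support queries $\sum_\ell\lambda_\ell p_\ell\ge t$, decided by Corollary 14, evaluates $\Phi$ in time polynomial in the input length and the number of bits requested.

The function $\Phi$ is convex, with Lipschitz constant at most $\sum_\ell\|p_\ell\|$. So the ellipsoid method with this evaluation oracle finds a rational probability vector $\lambda$ with $\Phi(\lambda)\le v^*+2^{-b-1}$ in polynomial time (Grötschel et al. 1988, Theorem 4.3.13). For this $\lambda$, choose rationals $t_i$ that exceed the respective maxima by at most $2^{-b-1}$, and refute $\sum_\ell\lambda_\ell p_\ell\ge t_i$ on the $i$th example. These refutations certify $v^*\le\frac1m\sum_it_i$, and this bound is at most $v^*+2^{-b}$. ∎

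## Directions for Future Work

The main shortcoming of our results is their dependence on the number of attributes. A system on $n$ attributes of $b$ bits each, written with Boolean variables, can be refuted in degree $O(nb)$. It would be very interesting to know whether degree polynomial in $n$, $r$, $\kappa$, and $\log(1/\varepsilon)$ always suffices for real attributes. By Theorem 4, it would be enough to find refutations with products whose degree and logarithmic norm are so bounded.

We also do not know whether the factor $r$ in Theorem 4 is necessary. Finally, our refutations use coefficients of widely varying magnitudes, and it remains to be seen how much of the advantage of support queries survives in floating-point solvers.
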